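# Error bounds for greedy filtering of dependent partial conjunction hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoFilter discards the partial conjunction (PC) $p$-values above a threshold, rescales the others, and applies the Benjamini–Hochberg procedure. Its greedy version uses the threshold that gives the most rejections. We determine what this choice costs when the $p$-values are dependent. Suppose that the selected null $p$-values remain conditionally valid given the discarded ones, so that every fixed threshold controls the false discovery rate (FDR) at level $\alpha$. Then the worst-case FDR of the greedy rule for $m$ hypotheses lies between $1-m^{-a}$ and $1-(1-\alpha)(em)^{-a}$, where $a$ solves $e\{a/(1+a)\}^{1+a}=\alpha$. Under local dependence of range $d$ it is $1-d^{-a}+O(\alpha)$, uniformly in $m$. For Fisher PC $p$-values from studies with positive regression dependence, we bound the error rates of every data-dependent threshold and show that a factor $\log d$ cannot be avoided.

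## 1 Introduction

Consider $n$ independent studies of the same $m$ features, such as genome wide association studies (GWAS) of one disease in $n$ cohorts. Let $p_{ij}$ be the elementary $p$-value of feature $j$ in study $i$. The partial conjunction (PC) null hypothesis for feature $j$ states that it has an effect in fewer than $r$ studies (Benjamini and Heller, 2008). Rejecting it with $r\ge2$ establishes that the effect replicates.

Most PC $p$-values are very conservative. The CoFilter procedure of Dickhaus, Heller, Hoang and Rinott (2021), henceforth DHHR, therefore keeps only those at most a threshold $\tau$ and divides them by $\tau$. In their analysis of Crohn's disease, DHHR try 100 thresholds and keep the one with the most discoveries.

Neighbouring markers in a GWAS are dependent and tend to cross a threshold together. A greedy rule can exploit this by placing $\tau$ just below a large cluster. We ask how far this can raise the false discovery rate (FDR), even when the dependence is harmless for every fixed threshold. Section 1.1 reviews what is known, and Section 1.2 describes our answer.

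### 1.1 Choosing the selection threshold

Put $\ell=n-r+1$, and let $\bar G$ be the survival function of the Gamma$(\ell,1)$ distribution. The Fisher PC $p$-value is
$$p_j=\bar G\big(\text{sum of the $\ell$ smallest of } -\log p_{1j},\dots,-\log p_{nj}\big).$$
DHHR prove a hazard rate inequality which implies that a null $p_j$ is *conditionally valid*:
$$\mathbb P(p_j\le t)\le (t/\tau)\,\mathbb P(p_j\le\tau),\qquad t\le\tau.$$
Testing with conditional $p$-values goes back to Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020).

Three earlier results on data-dependent thresholds are closest to ours.

- For independent $p$-values, Zhao, Small and Su allow a threshold that is lowered step by step and stopped without looking below it. The greedy threshold is not of this kind.
- Gao and Roquain (2026) optimize Storey-type estimators over their tuning parameters and restore FDR control with a correction factor. They assume independent or conformal $p$-values.
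- DHHR (Corollary 4.4) justify the greedy threshold as $m\to\infty$, for a fixed candidate set, weak dependence and a limiting distribution that crosses the Simes line.

None of these gives a finite-sample bound for the greedy threshold under local or positive dependence.

### 1.2 Contributions

Our main result, Theorem 3.1, concerns dependence under which conditional validity survives conditioning on the discarded $p$-values. Every fixed threshold then controls the FDR. We show that the worst-case FDR of the greedy threshold nevertheless tends to one polynomially in $m$, and we find the exact exponent at each level. Proposition 3.5 gives corresponding bounds for a given candidate set.

Section 4 treats local and positive dependence. Under local dependence, the range of dependence takes the place of $m$, and a floor on the size of the selected set removes the inflation as the floor grows. Under positive regression dependence within studies, we bound the family-wise error rate (FWER) and the FDR for every data-dependent threshold. The FWER bound is sharp up to a constant. The FDR bound contains a second logarithm, which we show to be necessary only in a larger model.

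## 2 Testing with a greedy selection threshold

Throughout, $0<\alpha\le1/2$, and $C$ denotes an absolute constant whose value may change. Let $I_0$ index the $m_0\ge1$ true PC null hypotheses, and put
$$S_t=\{j:p_j\le t\},\qquad V(t)=|S_t\cap I_0|,\qquad M_t=V(t)/t .$$
The $\sigma$-field $\mathcal F_\tau=\sigma(p_1\vee\tau,\dots,p_m\vee\tau)$ records the selected set $S_\tau$ and the discarded $p$-values.

**Assumption 1.** For $j\in I_0$ and $0<t\le\tau\le1$,
$$\mathbb P(p_j\le t\mid\mathcal F_\tau)\le (t/\tau)\,\mathbb I(p_j\le\tau).$$

This holds for independent $p$-values whose null members are conditionally valid. It continues to hold if each is repeated any number of times, as for markers in perfect linkage disequilibrium. With equality, it is the reverse martingale model of Heesen and Janssen (2015).

Under Assumption 1, $M_t$ is a supermartingale as $t$ decreases. Time will always run downwards, so the "first" point with a property is the largest one.

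**Algorithm 2.1 (greedy CoFilter).** Fix a finite candidate set $\mathcal T\subset(0,1]$ and an integer floor $s\ge1$.

1. For each $\tau\in\mathcal T$, let $T(\tau)$ be the largest $t\le\tau$ such that $t\le\alpha\tau\,(|S_t|\vee1)/(|S_\tau|\vee s)$.
2. Let $\hat\tau$ maximize $T(\tau)$, and put $T=T(\hat\tau)$.
3. Reject the hypotheses in $S_T$.

Unless stated otherwise, $s=1$. Step 1 is then the Benjamini–Hochberg (BH) procedure on $\{p_j/\tau:j\in S_\tau\}$, and the algorithm is the greedy rule of DHHR.

The inequality in step 1 is an equality at $t=T(\tau)$. Let $\mathcal G\subset(0,1]$ be a finite grid containing $1$, the set $\mathcal T$, and all numbers $\alpha\tau i/j$ with $\tau\in\mathcal T$ and $1\le i\le j\le m\vee s$. Then $T\in\mathcal G$. Since $\{T\ge t\}\in\mathcal F_t$, the cutoff $T$ is a stopping time, although $\hat\tau$ need not be. The false discovery proportion satisfies
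$$\mathrm{FDP}=\frac{V(T)}{|S_T|\vee1}\le\alpha M_T\,\frac{\hat\tau}{V(\hat\tau)\vee s}.\tag{1}$$

For a single candidate, Assumption 1 and optional stopping in (1) give $\mathrm{FDR}\le\alpha$, as in Storey, Taylor and Siegmund (2004).

Our lower bounds use dependent uniform null $p$-values. These arise as PC $p$-values with $r=n$: let one study supply them, and let the other studies have $p$-values zero.

## 3 Main theorem and proof

As $a$ runs over $(0,\infty)$, the function $(1+1/a)^{1+a}$ decreases from $\infty$ to $e$. Hence there is a unique $a=a(\alpha)$ with
$$e\Big(\frac a{1+a}\Big)^{1+a}=\alpha .\tag{2}$$
We have $a<1$, and $a\sim\alpha/e$ as $\alpha\to0$.

**Theorem 3.1.**

(i) Under Assumption 1, for every candidate set, greedy CoFilter satisfies
$$\mathrm{FDR}\le1-(1-\alpha)(em_0)^{-a}.$$

(ii) For every $m$, there are $m$ uniform null $p$-values satisfying Assumption 1 such that, with $\mathcal T=\{1/K,2/K,\dots,1\}$,
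$$\liminf_{K\to\infty}\mathrm{FDR}\ge1-m^{-a}.$$

**Corollary 3.2.** Fix $q\in(0,1)$. As $m\to\infty$, the supremum of the nominal levels $\alpha$ that guarantee $\mathrm{FDR}\le q$ under Assumption 1, for all candidate sets, is asymptotic to
$$\frac{e\log\{1/(1-q)\}}{\log m}.$$

*Proof.* By (ii), it is necessary that $a\log m\le-\log(1-q)$. By (i), it is sufficient that $a(1+\log m)-\log(1-\alpha)\le-\log(1-q)$. Now use $a\sim\alpha/e$. ∎

### 3.1 Proof of Theorem 3.1(i)

For an integer $k\ge1$ and $t\in\mathcal G$, define
$$X^{(k)}_t=M_t\max\{\tau/V(\tau):\tau\in\mathcal G,\ \tau\ge t,\ V(\tau)\le k\}$$
if $1\le V(t)\le k$, and $X_t^{(k)}=0$ otherwise. This is the ratio of $M$ to its running minimum, started when at most $k$ nulls remain. By (1), $\mathrm{FDP}\le1\wedge\alpha X^{(m_0)}_T$, so it suffices to prove the following inequality.

**Proposition 3.3.** Under Assumption 1, every stopping time $T$ with values in $\mathcal G$ satisfies
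$$\mathbb E\big(1-\alpha X_T^{(k)}\big)^+\ge(1-\alpha)(ek)^{-a}.$$

We follow the gambling method of Dubins and Savage (1965) and look for a function of the state that is a submartingale. Put $w^*=1+1/a$ and
$$x(w)=(we^{1/w-1})^{1+a},\qquad f(w)=w^a(1+a-aw).$$
The function $x(w)$ is increasing and convex on $[1,w^*]$, and by (2) it maps this interval onto $[1,1/\alpha]$. Define $\phi$ on $[1,1/\alpha]$ by $\phi(x(w))=f(w)$. Then $\phi(1)=1$ and $\phi(1/\alpha)=0$. Differentiation gives, at $x=x(w)$,
$$x\phi'(x)=-aw^{1+a},\qquad \phi'(x)=-ae^{(1+a)(1-1/w)}.$$
Thus $\phi$ is decreasing and concave. Put $\kappa=(1-\alpha)e^{-a}$.

**Lemma 3.4.** Let $1\le x\le1/\alpha$.

(a) For $0<u\le1$, we have $u^{-a}\phi(1\vee ux)\ge\phi(x)-(1-u)x\phi'(x)$.

(b) For $v\ge x$, we have $\kappa v^{-a}\phi(x)\le1-\alpha x$ and $\kappa v^{-a}\{\phi(x)-x\phi'(x)\}\le1$.

*Proof.* Write $x=x(w)$. The logarithmic derivative of $x(w)/w$ is $(aw-1-a)/w^2$, so $x(w)/w$ is nonincreasing on $[1,w^*]$. Comparing the two endpoints gives
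$$a/(1+a)\le\alpha.\tag{3}$$

(a) After multiplication by $u^a$, the claim reads $\phi(1\vee ux)\ge f(uw)$. The function $f$ has its maximum $f(1)=1$ and decreases on $[1,\infty)$. This settles the case $ux\le1$. Otherwise, $ux=x(w')$ for some $1<w'\le w$. Then $uw=w\,x(w')/x(w)\ge w'$, so $f(uw)\le f(w')=\phi(ux)$.

(b) Since $w\le ex\le ev$, we have $\kappa v^{-a}w^a\le1-\alpha$. Moreover,
$$(1-\alpha)(1+a-aw)\le1-\alpha x(w),$$
because the left side is linear in $w$, the right side is concave, and they agree at $1$ and $w^*$. This proves the first claim. The second follows from $\phi(x)-x\phi'(x)=(1+a)w^a$ and (3). ∎

*Proof of Proposition 3.3.* Write $X=X^{(k)}$ and fix $\theta\in(1,1/\alpha)$. Adding points to $\mathcal G$ can only increase $X_T$, so we may assume that consecutive grid points have ratio at most $\theta$.

Let $\sigma$ be the first grid point with $V(\sigma)\le k$. If there is none, or $T>\sigma$, or $V(\sigma)=0$, then $X_T=0$. We therefore condition on $\mathcal F_\sigma$ and assume that $T\le\sigma$ and $V(\sigma)\ge1$. In this case $X_\sigma=1$.

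Let $\nu$ be the first grid point $t\le\sigma$ at which
$$t=T,\qquad\text{or}\qquad V(t)=0,\qquad\text{or}\qquad\theta X_t\ge V(t)\wedge\alpha^{-1}.$$
For $\nu\le t\le\sigma$, put $\Psi_t=\kappa V(t)^{-a}\phi(X_t)$ if $V(t)\ge1$, and $\Psi_t=1$ otherwise.

Suppose that $t>\nu$, and let $t'$ be the next grid point. Put
$$x=X_t\,t/t',\qquad u=V(t')/V(t).$$
Then $x$ is $\mathcal F_t$-measurable and $x<V(t)\wedge\alpha^{-1}$. If $u>0$, then
$$X_{t'}=1\vee ux\le V(t')\wedge\alpha^{-1}.\tag{4}$$
In particular, $\Psi_{t'}$ is well defined. Lemma 3.4(a) for $u>0$, and Lemma 3.4(b) for $u=0$, give
$$\Psi_{t'}\ge\kappa V(t)^{-a}\{\phi(x)-(1-u)x\phi'(x)\}.$$
The right side is linear and decreasing in $u$, and $\mathbb E(u\mid\mathcal F_t)\le t'/t$. Hence, by the concavity of $\phi$,
$$\mathbb E(\Psi_{t'}\mid\mathcal F_t)\ge\kappa V(t)^{-a}\{\phi(x)+(X_t-x)\phi'(x)\}\ge\Psi_t .$$
It follows that $\mathbb E\Psi_\nu\ge\Psi_\sigma\ge\kappa k^{-a}$.

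We now compare $\Psi_\nu$ with $D=\mathbb E\{(1-\alpha X_T)^+\mid\mathcal F_\nu\}$. If $V(\nu)=0$, both equal one. Otherwise, $X_\nu\le V(\nu)\wedge\alpha^{-1}$ by (4), and one of three cases occurs.

- If $\nu=T$, then $D\ge\Psi_\nu$ by Lemma 3.4(b).
- If $\theta X_\nu\ge1/\alpha$, then $D\ge0\ge\Psi_\nu-\phi(1/(\alpha\theta))$.
- If $\theta X_\nu\ge V(\nu)$, then every $\tau\le\nu$ with $V(\tau)\ge1$ has $\tau/V(\tau)\le\nu\le\theta X_\nu/M_\nu$. Thus $X_T\le\theta X_\nu M_T/M_\nu$. Optional stopping and Lemma 3.4(b) give $D\ge1-\alpha\theta X_\nu\ge\Psi_\nu-(\theta-1)$.

Consequently,
$$\mathbb E(1-\alpha X_T)^+\ge\kappa k^{-a}-\phi(1/(\alpha\theta))-(\theta-1).$$
Letting $\theta\downarrow1$ completes the proof. ∎

### 3.2 Proof of Theorem 3.1(ii)

The construction is suggested by the case $u=1/w$ of Lemma 3.4(a), in which equality holds. Let $U_1,U_2,\dots$ be independent with density $(1+a)u^a$ on $(0,1)$. Put
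$$g(u)=(ue^{1-u})^{1+a},\qquad t_0=1,\qquad t_l=t_{l-1}\,g(U_l).$$
The function $g$ increases from $0$ to $1$ on $[0,1]$.

Start with all $m$ indices. At stage $l$, each remaining index stays with probability $U_l$, independently of the others given $U_l$. An index that leaves at stage $l$ receives the $p$-value $t_l$. Almost surely, all indices leave after finitely many stages.

*Assumption 1 holds.* Given $U_1$, the value $p_j$ equals $g(U_1)$ with probability $1-U_1$. Otherwise it equals $g(U_1)p'$, where $p'$ is an independent copy of $p_j$. The map from the law of $p'$ to the law of $p_j$ contracts total variation by the factor $\mathbb EU_1<1$, so it has only one fixed point.

If $p'$ is uniform, then for $0<u\le v\le1$,
$$\mathbb P\{p_j\le g(u),\,U_1\le v\}=u^{1+a}+\int_u^v(1+a)z^{1+a}\frac{g(u)}{g(z)}\,dz=g(u)\,e^{(1+a)(v-1)}.$$
Dividing by $\mathbb P(U_1\le v)=v^{1+a}$ gives
$$\mathbb P\{p_j\le g(u)\mid U_1\le v\}=g(u)/g(v).\tag{5}$$
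The case $v=1$ shows that the fixed point is uniform, so (5) holds for our construction.

Now fix $\tau$, and let $l\ge1$ be the first stage with $t_l\le\tau$. Condition on $l$ and on all earlier stages. This determines $(p_j\vee\tau)_j$, and the remaining indices form $S_\tau$. What follows is a copy of the construction, scaled by $t_{l-1}$ and conditioned on $g(U_l)\le\tau/t_{l-1}$. By (5), each remaining $p$-value is conditionally uniform on $(0,\tau)$.

*The probability of a rejection.* Put $u^*=a/(1+a)$, so that $g(u^*)=\alpha$. Let $A$ be the event that $U_l<u^*$ at some stage $l$ that begins with at least one index. On $A$, every $\tau$ in the nonempty interval $(t_l/\alpha,t_{l-1})$ selects exactly those indices. Their $p$-values are below $\alpha\tau$, so BH rejects them all. The interval meets $\mathcal T$ for all large $K$. Since every hypothesis is true, $\liminf_K\mathrm{FDR}\ge\mathbb P(A)$.

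Let $N_l$ be the number of indices remaining after stage $l$, and put
$$\psi(v)=a\int_0^1z^{a-1}(1-z)^v\,dz=\prod_{i=1}^v\frac i{i+a}.$$
Given $N_{l-1}=v$ and $U_l=u$, the count $N_l$ is binomial, so the conditional mean of $\psi(N_l)$ is
$$a\int_0^1z^{a-1}(1-uz)^v\,dz\le u^{-a}\psi(v).$$
Since $\int_{u^*}^1(1+a)\,du=1$, the sequence $\psi(N_l)\,\mathbb I(U_1,\dots,U_l\ge u^*)$ is a nonnegative supermartingale. At the first stage with $N_l=0$, it equals $\mathbb I(A^c)$. Therefore
$$\mathbb P(A^c)\le\psi(m)\le\prod_{i=1}^m(1+1/i)^{-a}\le m^{-a},$$
where the middle inequality uses $a<1$. ∎

### 3.3 A result for a given candidate set

Theorem 3.1 allows arbitrarily many candidates. We next fix the candidates and let $m$ be arbitrary.

**Proposition 3.5.** Let $\mathcal T=\{\tau_1<\dots<\tau_K\}$, $\tau_0=0$ and $\delta_k=1-\tau_{k-1}/\tau_k$. Then
$$1-\prod_{k=1}^K(1-\alpha\delta_k)\le\sup\mathrm{FDR}\le\alpha\sum_{k=1}^K\delta_k,$$
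where the supremum is over all $m$ and all distributions satisfying Assumption 1. The lower bound already holds for independent blocks of identical uniform $p$-values.

*Proof.* For $t\le\tau_K$, put $\rho_t=\max\{\tau/(V(\tau)\vee1):\tau\in\mathcal T,\ \tau\ge t\}$ and $W_t=\rho_tM_t$. By (1), $\mathrm{FDR}\le\alpha\,\mathbb EW_T$.

Let $k\ge2$ and $V(\tau_k)\ge1$. For $\tau_{k-1}\le t\le\tau_k$,
$$W_t\le1\vee\rho_{\tau_k}M_t\le1+M_t\{\rho_{\tau_k}-\tau_{k-1}/V(\tau_k)\},$$
because the expression in braces is nonnegative and $\tau_{k-1}M_t\le V(\tau_k)$. The right side is a supermartingale starting from $W_{\tau_k}+\delta_k$. If instead $V(\tau_k)=0$, then $W$ vanishes from $\tau_k$ on. Hence
$$\mathbb EW_{T\vee\tau_{k-1}}\le\mathbb EW_{T\vee\tau_k}+\delta_k .$$
Also $W_{\tau_K}\le1=\delta_1$, and $W$ is a supermartingale below $\tau_1$. Summing gives the upper bound.

For the lower bound, take independent uniform variables $U_1,U_2,\dots$. For $b\le B$, let block $b$ consist of $L^{B-b}$ null $p$-values equal to $U_b$. Let $R_k$ be the first term of the infinite sequence that is at most $\tau_k$. If its index is at most $B$, its block makes up at least a fraction $1-1/L$ of $S_{\tau_k}$. BH then makes a rejection whenever $R_k\le(1-1/L)\alpha\tau_k$. Letting $B,L\to\infty$ shows that $\sup\mathrm{FDR}\ge1-z_K$, where
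$$z_k=\mathbb P(R_i\ge\alpha\tau_i\text{ for all }i\le k),\qquad z_0=1.$$

Let $i(t)$ be the number of candidates below $t$, and put $\bar z_k=\int_0^1z_{i(u\tau_k)}\,du$. Condition on $R_k$, which is uniform on $(0,\tau_k)$. Since $z_i$ is nonincreasing in $i$,
$$z_k=\int_\alpha^1z_{i(u\tau_k)}\,du\le(1-\alpha)\bar z_k.$$
Finally, $\bar z_1=1$, and for $k\ge2$,
$$\bar z_k=(1-\delta_k)\bar z_{k-1}+\delta_kz_{k-1}\le(1-\alpha\delta_k)\bar z_{k-1}.$$
Thus $z_K\le\prod_k(1-\alpha\delta_k)$. ∎

## 4 Error control under local and positive dependence

We say that the null $p$-values have *dependence range* $d$ if $I_0$ can be split into $d$ classes, each consisting of mutually independent $p$-values. This covers independent blocks of size at most $d$. It also covers independent studies that are each $(d-1)$-dependent along the genome.

Thresholds that select more than $d$ nulls contribute only a bounded factor. To state this, put
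$$Y^{(s)}_t=M_t\max\{\tau/(V(\tau)\vee s):\tau\in\mathcal G,\ \tau\ge t\}.$$
We also introduce a weaker form of Assumption 1, which places no condition on the non-null $p$-values.

**Assumption 2.** For $j\in I_0$, $0<t\le\tau\le1$, and every bounded, nonnegative, nondecreasing function $H$ of $(p_i\vee\tau)_{i\in I_0}$,
$$\mathbb E\{H\,\mathbb I(p_j\le t)\}\le(t/\tau)\,\mathbb E\{H\,\mathbb I(p_j\le\tau)\}.$$

**Lemma 4.1.** Let the null $p$-values have dependence range $d\le s$.

(a) Under Assumption 1, $\mathbb EY^{(s)}_T\le1+C\sqrt{d/s}$ for every stopping time $T$ with values in $\mathcal G$.

(b) Under Assumption 2, $x\,\mathbb E\log^+(\max_tY_t^{(s)}/x)\le C$ for every $x\ge1$.

The proof is in the appendix.

**Theorem 4.2.** Consider all distributions that satisfy Assumption 1 and have dependence range $d$, and all candidate sets.

(i) For every $m\ge d$,
$$1-d^{-a}\le\sup\mathrm{FDR}\le1-d^{-a}+C\alpha.$$

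(ii) With a floor $s\ge d$, Algorithm 2.1 has $\mathrm{FDR}\le\alpha(1+C\sqrt{d/s})$.

*Proof.* Splitting (1) according to whether $V(\hat\tau)\le d$ gives
$$\mathrm{FDP}\le(1\wedge\alpha X_T^{(d)})+\alpha Y_T^{(d)}.$$
The upper bound in (i) follows from Proposition 3.3 and Lemma 4.1(a), since $a\le2\alpha$ by (3). For the lower bound, take $d$ $p$-values from Section 3.2 and set the others to one. For (ii), (1) gives $\mathrm{FDP}\le\alpha Y_T^{(s)}$, and Lemma 4.1(a) applies. ∎

Correlated Gaussian statistics do not in general satisfy Assumption 1. We next show that Assumption 2 follows from positive regression dependence on the true nulls (PRDS; Benjamini and Yekutieli, 2001) within each study. Here PRDS means that the law of a study's $p$-values, given that one of its null $p$-values equals $u$, is stochastically nondecreasing in $u$. One-sided Gaussian tests with nonnegative correlations are an example. The proof uses the decomposition behind the hazard rate inequality of DHHR.

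**Proposition 4.3.** Suppose that the studies are independent, that each is PRDS, and that the elementary null $p$-values are uniform. Then the Fisher PC $p$-values satisfy Assumption 2.

*Proof.* Fix $j\in I_0$ and $\ell$ studies in which feature $j$ is null. Condition on the other studies. The $\ell$ values $-\log p_{ij}$ are independent standard exponentials, so their sum $\Sigma$ is independent of their proportions. Condition on the proportions as well.

The function $H$ is nondecreasing in all elementary $p$-values. By PRDS and independence across studies, $\mathbb E(H\mid\Sigma)$ is nonincreasing in $\Sigma$.

We have $p_j=\bar G(\gamma(\Sigma))$, where $\gamma$ is a minimum of nonnegative affine functions with slopes in $[0,1]$, one of which is the identity. Write $t=\bar G(y)$ and $\tau=\bar G(y')$. We may assume that $\{p_j\le t\}$ has positive probability. Then
$$\{p_j\le t\}=\{\Sigma\ge b\},\qquad\{p_j\le\tau\}=\{\Sigma\ge b'\},$$
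where $b'\ge y'$ and $b-b'\ge y-y'$. The log-concavity of $\bar G$ gives $\bar G(b)/\bar G(b')\le t/\tau$. Also $\mathbb E(H\mid\Sigma\ge b)\le\mathbb E(H\mid\Sigma\ge b')$. Multiply these two inequalities and remove the conditioning. ∎

**Theorem 4.4.** Let Assumption 2 hold with dependence range $d$, and put
$$B=\min\{1+\log m_0,\ C+\log d\},\qquad\beta=1\wedge e\alpha B.$$
Let $\hat\tau\in\mathcal T$ depend on the data in any way. On the conditional $p$-values $\{p_j/\hat\tau:j\in S_{\hat\tau}\}$, the level $\alpha$ Bonferroni and Holm procedures have $\mathrm{FWER}\le\beta$, and the level $\alpha$ BH procedure has $\mathrm{FDR}\le\beta\log(e/\beta)$.

*Proof.* We first prove that
$$x\,\mathbb E\log^+\big(\max_tX_t^{(k)}/x\big)\le1+\log k,\qquad x\ge1.\tag{6}$$
The argument resembles Doob's upcrossing inequality, with stakes that are monotone in the $p$-values.

List the grid as $t_0>\dots>t_L$, and write $V_l$ and $M_l$ for the values at $t_l$. Put $b_l=t_l/(V_l\vee1)$ and $H_{-1}=0$, and define
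$$H_l=\{b_l\vee(H_{l-1}\wedge xb_l)\}\,\mathbb I(V_l\le k).$$
By induction, $H_l$ is a bounded nondecreasing function of $(p_i\vee t_l)_{i\in I_0}$. By Assumption 2, the sum
$$\sum_{l=0}^LM_l(H_l-H_{l-1})=M_LH_L+\sum_{l=0}^{L-1}H_l(M_l-M_{l+1})\tag{7}$$
has nonnegative expectation. Only indices with $1\le V_l\le k$ contribute on the left, and for these $b_l=1/M_l$.

The first such index contributes $1$. A later positive term has $H_l=b_l$ and $H_{l-1}\ge b_{l-1}$, so it is at most
$$1-V_l/V_{l-1}\le\log(V_{l-1}/V_l).$$
Thus the positive terms sum to at most $1+\log k$.

A negative term has $H_l=xb_l$, so its absolute value is
$$x(H_{l-1}/H_l-1)\ge x\log(H_{l-1}/H_l).$$
If $i\le l$ and $1\le V_l\le V_i\le k$, then $H_i/H_l\ge M_l/(xM_i)$. Hence the negative terms have total absolute value at least $x\log^+(\max_tX_t^{(k)}/x)$. This proves (6).

Put $X^*=\max_tX_t^{(m_0)}$, and note that $X^*\le\max_t(X_t^{(d)}\vee Y_t^{(d)})$. By (6) and Lemma 4.1(b), $x\,\mathbb E\log^+(X^*/x)\le B$ for $x\ge1$. Markov's inequality with $x=y/e$ gives
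$$\mathbb P(X^*\ge y)\le eB/y$$
for $y\ge e$. For smaller $y$ this is trivial.

A false rejection by Holm's procedure, or by Bonferroni's, requires a null $p$-value at most $\alpha\hat\tau/V(\hat\tau)$. It therefore implies $X^*\ge1/\alpha$, which proves the FWER bound.

For BH, the argument for (1) gives $\mathrm{FDP}\le1\wedge\alpha X^*$. Integrating the tail bound, as in Su (2018), gives
$$\mathrm{FDR}\le\int_0^1(1\wedge\beta/u)\,du=\beta\log(e/\beta).\qquad∎$$

**Proposition 4.5.** Let $d\ge4$ and $\beta_0=1\wedge\alpha\log d$. There is an absolute constant $c>0$ such that each statement below holds for some candidate set and some uniform PRDS null $p$-values forming independent blocks of size at most $d$.

(i) All hypotheses are true, and with probability at least $c\beta_0$ the Bonferroni procedure rejects at some candidate threshold. In particular, greedy CoFilter has $\mathrm{FDR}\ge c\beta_0$.

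(ii) If $d\ge64/\alpha^2$, non-null $p$-values can be added so that greedy CoFilter has $\mathrm{FDR}\ge c\beta_0\log(e/\beta_0)$.

*Proof.* Take $J=1$ for (i) and $J=\lceil1/\alpha\rceil$ for (ii). In both cases, $K=\lfloor\log_4(d/J)\rfloor$ is of order $\log d$. For $k=1,\dots,K$, take $n_k=2^{K-k}$ blocks of size $w_k=J4^k$, and call them blocks of level $k$. Put
$$\tau_k=1/(4n_k),\qquad\epsilon_k=\tau_k/K,\qquad\mathcal T=\{\tau_1,\dots,\tau_K\}.$$

Each block of level $k$ draws its own uniform variable $U$. If $U>\epsilon_k$, all its $p$-values equal $U$. Otherwise they are independent and uniform on $(0,\epsilon_k)$. These $p$-values are uniform and PRDS.

Fix $y\in(0,1]$. Call a block of level $k$ *low* if its minimum is at most $y\epsilon_k/w_k$. This has probability between $y\epsilon_k/2$ and $y\epsilon_k$.

Call the block *exposed* if the other blocks contribute at most $w_k$ to $V(\tau_k)$. The probability that a higher level contributes anything is at most $\sum_{i>k}n_i(\tau_k+\epsilon_i)\le1/2$. The expected contribution of the other blocks of level at most $k$ is at most $w_k/2$. By Markov's inequality and independence, the block is exposed with probability at least $1/4$, independently of whether it is low.

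Since $\sum_kn_k\epsilon_k=1/4$, the number of low exposed blocks has mean at least $y/32$. Its second moment is at most that of the number of low blocks, which is at most $y/2$. So such a block exists with probability at least $y/512$.

Put
$$Q=\min_{j\in I_0}p_j\cdot\min_k\frac{V(\tau_k)+J}{\tau_k}.$$
A low exposed block forces $Q\le3y/K$. Hence
$$\mathbb P(Q\le u)\ge(1\wedge Ku/3)/512,\qquad u>0.$$
Taking $u=\alpha$ proves (i).

For (ii), add $J-1$ non-null $p$-values and put $R=\lceil Q/\alpha\rceil$. If $R\le J$, set $R-1$ of them to zero. Set all others to one. When $R\le J$, BH at the threshold attaining the minimum in $Q$ rejects the smallest null $p$-value. The greedy rule then has $\mathrm{FDP}\ge1/R$. Therefore
$$\mathrm{FDR}\ge\sum_{i=1}^J\frac{\mathbb P(Q\le i\alpha)}{i(i+1)}\ge\frac1{512}\sum_{i=1}^J\frac{1\wedge(iK\alpha/3)}{i(i+1)}.$$
Since $J\ge1/\alpha$, the last sum is of order $\beta_0\log(e/\beta_0)$. ∎

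## 5 Consequences for the Crohn's disease GWAS

At $\alpha=0.05$, equation (2) gives $a\approx0.02032$. The table evaluates our bounds on the worst-case FDR under Assumption 1, rounded outwards. Its last two rows use the number of markers and the candidate set of DHHR, respectively.

| Number of hypotheses | Candidates | Lower bound | Upper bound |
|---|---|---|---|
| 1,000 | arbitrary | 0.130 | 0.192 |
| 953,241 | arbitrary | 0.244 | 0.297 |
| arbitrary | $0.01,0.02,\dots,1$ | 0.230 | 0.260 |

These worst cases are not estimates for the Crohn's disease data. By Theorem 4.2, the inflation comes from thresholds whose selected set is not much larger than the range of dependence. The greedy thresholds reported by DHHR select 11,012, 3,188 and 1,094 markers for $r=2,3,4$. A floor of $s=1000$ would have left all three rejection sets unchanged.

## 6 Discussion

Dependence that is harmless for each fixed threshold can make the greedy threshold invalid at any nominal level. Under Assumption 1, the worst-case FDR is $1-d^{-a}+O(\alpha)$, and a floor well above $d$ brings it close to $\alpha$. We have not optimized the constant $C$, so Theorem 4.2(ii) gives the order of the required floor but no practical numerical value.

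Two questions remain for the PRDS model of Proposition 4.3. Its worst-case FWER has order $1\wedge\alpha\log d$, but we have not found the constant. Also, the non-null $p$-values in Proposition 4.5(ii) depend on the nulls non-monotonically. That example shows that the factor $\log(e/\beta)$ in the FDR bound is needed under Assumption 2. It does not decide whether the factor is needed when each whole study is PRDS.

## Appendix: Proof of Lemma 4.1

Put $\mu(t)=\mathbb EV(t)$. Under either assumption, $\mu(t)/t$ is nondecreasing. Let $t^\circ=\sup\{t\le1:\mu(t)<s\}$, which is positive, and define
$$Z=\sup_{t\le1}\frac{|V(t)-\mu(t)|}{\mu(t)\vee s},\qquad\Lambda=1\vee\sup_{t^\circ\le\tau\le1}\frac{\mu(\tau)\vee s}{V(\tau)\vee s},\qquad\Xi=\Lambda(1+Z).$$

*Step 1: $\mathbb E\,\Xi\le1+C\sqrt{d/s}$.* For $i\ge0$, let $J_i=\{t:\mu(t)<2^{i+1}s\}$, and let $J_{-1}=\emptyset$. Write $V_h$ for the count in the $h$th independent class. Symmetrization and Doob's $L^2$ inequality give
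$$\mathbb E\sup_{J_i}|V_h-\mathbb EV_h|^2\le16\sup_{J_i}\mathbb EV_h .$$
By the Cauchy–Schwarz inequality over the $d$ classes, $\mathbb E\sup_{J_i}|V-\mu|^2\le32\cdot2^i\,ds$. Since $\mu\vee s\ge2^is$ on $J_i\setminus J_{i-1}$, summing over $i$ gives $\mathbb EZ^2\le64d/s$.

Next, $1/\Lambda\ge1-Z$, so
$$\Lambda-1\le8Z+\Lambda\,\mathbb I(\Lambda>8).$$
On $J_i\setminus J_{i-1}$, the ratio defining $\Lambda$ is at most $2^{i+1}$. It can exceed $8$ only if $i\ge3$ and $V<2^{i-2}s$ at the left endpoint of this interval, where $\mu\ge2^is$. Hölder's inequality over the classes, as in Janson (2004), gives
$$\mathbb Ee^{-V(t)/d}\le\prod_h\big(\mathbb Ee^{-V_h(t)}\big)^{1/d}\le e^{-(1-1/e)\mu(t)/d}.$$
Hence
$$\mathbb E\{\Lambda^2\,\mathbb I(\Lambda>8)\}\le\sum_{i\ge3}4^{i+1}e^{-2^is/(3d)}\le Cd/s .$$
Thus $Z$ and $\Lambda-1$ both have $L^2$ norm at most $C\sqrt{d/s}$, which proves the claim.

*Step 2: pathwise bounds.* Add the point $t_*=t^\circ/\theta$ to the grid, with $\theta\in(1,2)$ so close to one that no grid point lies in $(t_*,t^\circ)$. Put $A=\Lambda t^\circ/s$. This is a bounded nondecreasing function of $(p_i\vee t_*)_{i\in I_0}$.

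The function $\tau/(\mu(\tau)\vee s)$ is nonincreasing on $[t^\circ,1]$, and $\mu(t_*)<s$. Therefore, at grid points,
$$Y_t^{(s)}\le\Xi\quad(t>t_*),\qquad Y^{(s)}_t\le AM_t\quad(t\le t_*),\qquad AM_{t_*}\le\theta\,\Xi .$$

*Step 3: conclusion.* For (a), optional stopping on $\{T\le t_*\}$ gives $\mathbb EY_T^{(s)}\le\theta\,\mathbb E\,\Xi$. Now let $\theta\downarrow1$.

For (b), list the grid points from $t_*$ downwards. With $b_l$ as in the proof of Theorem 4.4, put $H_{-1}=A$ and $H_l=H_{l-1}\wedge xb_l$. The right side of (7) gains the term $-AM_{t_*}$, so the left side has expectation at least $-\mathbb E(AM_{t_*})$. It has no positive terms, and the bound on the negative terms used for (6) gives
$$x\,\mathbb E\log^+\big(A\max_{t\le t_*}M_t/x\big)\le\mathbb E(AM_{t_*})\le2\,\mathbb E\,\Xi .$$
The grid points above $t_*$ add at most $x\,\mathbb E\log^+(\Xi/x)\le\mathbb E\,\Xi$. ∎
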